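# SMO-type Methods Can Avoid Saddle Points If and Only If the Violation Factor Is at Most One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

With an indefinite kernel, Sequential Minimal Optimization (SMO) is known only to approach stationary points. The framework of Chen, Fan, and Lin allows any working pair whose violation is at least $\sigma$ times the maximal one. We ask whether this freedom can be used to stay away from saddle points, and show that it can exactly when $\sigma\le 1/2$. The results are: 1) for $\sigma>1/2$, a four-point problem on which every admissible run converges to a saddle, 2) a randomized rule with $\sigma=1/2$ whose infinite runs almost surely have no nondegenerate saddle as a limit point, for every kernel and starting point, and 3) almost sure convergence of this rule to a strict local minimum for almost every kernel matrix. We also treat degenerate saddles, and show that generic data are no remedy when $\sigma$ is close to one.

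## I. Introduction

A support vector machine (SVM) with labels $\mathbf y\in\{1,-1\}^l$ and symmetric kernel matrix $K$ is trained by solving

$$
\min_{\boldsymbol\alpha}\ \tfrac12\boldsymbol\alpha^TQ\boldsymbol\alpha-\mathbf e^T\boldsymbol\alpha
\quad\text{subject to}\quad 0\le\alpha_t\le C,\quad \mathbf y^T\boldsymbol\alpha=0. \tag{1}
$$

Here $Q_{ij}=y_iy_jK_{ij}$, $\mathbf e=(1,\dots,1)^T$, and both labels occur. We do not assume that $K$ is positive semi-definite, so kernels such as the sigmoid are included [6], [10].

In the variables $\beta_t=y_t\alpha_t$, problem (1) becomes

$$
\min_{\boldsymbol\beta}\ f(\boldsymbol\beta)=\tfrac12\boldsymbol\beta^TK\boldsymbol\beta-\mathbf y^T\boldsymbol\beta
\quad\text{subject to}\quad L_t\le\beta_t\le U_t,\quad \mathbf e^T\boldsymbol\beta=0, \tag{2}
$$

where $[L_t,U_t]$ is $[0,C]$ or $[-C,0]$. Define $\mathbf g=\mathbf y-K\boldsymbol\beta$ and

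$$
I_{\rm up}=\{t\mid\beta_t<U_t\},\qquad I_{\rm low}=\{t\mid\beta_t>L_t\},
$$

$$
m=\max_{t\in I_{\rm up}}g_t,\qquad M=\min_{t\in I_{\rm low}}g_t,\qquad G=m-M.
$$

A feasible point is stationary if and only if $G\le0$. A pair $(i,j)\in I_{\rm up}\times I_{\rm low}$ is *violating* if its *violation* $g_i-g_j$ is positive.

We study SMO [15] in the form given for indefinite kernels by Chen, Fan, and Lin [1, Algorithm 2]. Fix $\tau>0$ and let $a_{ij}=K_{ii}+K_{jj}-2K_{ij}$. Put $\bar a_{ij}=a_{ij}$ if $a_{ij}>0$, and $\bar a_{ij}=\tau$ otherwise.

**Algorithm 1 (SMO-type method)**

1) Take a feasible $\boldsymbol\beta^1$ and set $k=1$.
2) Stop if $\boldsymbol\beta^k$ is stationary. Otherwise select a violating pair $(i,j)$.
3) Set $\boldsymbol\beta^{k+1}=\boldsymbol\beta^k+\theta(\mathbf e_i-\mathbf e_j)$, where
$$
\theta=\min\{(g_i-g_j)/\bar a_{ij},\ U_i-\beta_i^k,\ \beta_j^k-L_j\}. \tag{3}
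$$
4) Increase $k$ and return to Step 2.

For a large class of selections, every limit point of Algorithm 1 is stationary [1, Theorem 3]; see also [10], [14]. When $K$ is indefinite, such a point need not be a local minimum. This article asks how greedy a selection can be and still avoid saddle points.

Saddle avoidance is known for methods that choose coordinates without looking at the gradient. For smooth unconstrained problems, Lee et al. [8] prove it for cyclic coordinate descent with small steps and almost every starting point. Chen, Li, and Lu [3] treat random coordinates and random step sizes from every non-saddle start, under a condition on the Hessian. Chen, Li, and Li [2] treat a fixed small step, nonsingular saddles, and almost every start. Under linear constraints, Lu et al. [11] add explicit steps along directions of negative curvature. These results do not cover Algorithm 1, whose steps are generally not invertible and whose admissible pairs depend discontinuously on the iterate. We know of no earlier second-order guarantee for it.

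Section II gives the counter-example for $\sigma>1/2$ and introduces a rule with $\sigma=1/2$. Section III proves that this rule avoids saddles. Degenerate saddles are treated in Section IV, and Section V exhibits an open set of kernels on which all nearly greedy rules fail. Section VI discusses extensions and open questions.

## II. Saddle Points and Working Set Selections

### A. Existing Selections

We keep the numbering of [1].

**WSS 1 (Maximal violating pair [7])** Select $(i^*,j^*)$, where $i^*\in I_{\rm up}$ attains $m$ and $j^*\in I_{\rm low}$ attains $M$. We break ties by the smallest index.

**WSS 2 (Constant factor [1])** For a fixed $\sigma\in(0,1]$, select any violating pair with $g_i-g_j\ge\sigma G$.

**WSS 3 (General function [1])** For a strictly increasing $h$ with $h(0)=0$ and $h(x)\le x$, select any violating pair with $g_i-g_j\ge h(G)$.

Let $a_{\min}$ and $a_{\max}$ be the extreme values of $\bar a_{ij}$ over $i\ne j$. The second-order rule of LIBSVM [5] takes the violating pair $(i^*,j)$ that maximizes $(g_{i^*}-g_j)^2/\bar a_{i^*j}$. It satisfies WSS 2 with $\sigma=\sqrt{a_{\min}/a_{\max}}$.

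Write $F(\boldsymbol\beta)=\{t\mid L_t<\beta_t<U_t\}$ for the set of free indices. For an index set $F$, let

$$
E_F=\{\mathbf v\mid \mathbf e^T\mathbf v=0,\ v_t=0\text{ for }t\notin F\}.
$$

**Definition 1** *Let $\bar{\boldsymbol\beta}$ be stationary, $F=F(\bar{\boldsymbol\beta})$, and $\bar{\mathbf g}=\mathbf g(\bar{\boldsymbol\beta})$.*

1) *The point is a saddle if $\mathbf v^TK\mathbf v<0$ for some $\mathbf v\in E_F$.*
2) *If $F\neq\emptyset$, let $b$ be the common value of $\bar{\mathbf g}$ on $F$. The point is nondegenerate if $\bar g_t\ne b$ for all $t\notin F$. If $F=\emptyset$, it is nondegenerate if $m<M$.*

Nondegeneracy is strict complementarity, as in [1, Assumption 2]. It allows a singular Hessian and non-isolated saddles.

**Definition 2** *A possibly randomized selection rule avoids saddles if, for every problem (2) and every starting point, the probability that the run is infinite and has a nondegenerate saddle as a limit point is zero.*

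Finite runs are set aside because Algorithm 1 stops at any stationary point that it hits exactly. Lemma 5 shows that, for almost every $K$, no run hits a saddle.

### B. A Four-point Example

**Theorem 1** *There are a problem with $l=4$ and a starting point such that, for every $\sigma>1/2$, the only run allowed by WSS 2 is infinite and converges to a nondegenerate saddle.*

**Proof:** Let $C=1$, $\mathbf y=(1,1,-1,-1)^T$, and

$$
K=\begin{bmatrix}11&-2&-13&4\\-2&11&4&-13\\-13&4&11&-2\\4&-13&-2&11\end{bmatrix}.
$$

At $\boldsymbol\beta=(u,u',-u,-u')^T$ we have $\mathbf g=(c,c',-c,-c')^T$, where

$$
c=1-24u+6u',\qquad c'=1-24u'+6u.
$$

Start from $u=1/24$, $u'=0$, which is the iterate obtained from zero with the pair $(1,3)$. There $(c,c')=(0,5/4)$.

Whenever $c=0<c'$, the pair $(2,4)$ has violation $G=2c'$, and every other violating pair has violation $G/2$. So $(2,4)$ is forced. As $a_{24}=48$, the step adds $c'/24$ to $u'$ and changes $(0,c')$ to $(c'/4,0)$. By symmetry $(1,3)$ is forced next, and the two pairs alternate forever.

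Both $u$ and $u'$ increase to $1/18$, so no bound interferes and all variables are free in the limit. The vector $\mathbf v=(1,-1,1,-1)^T$ has $\mathbf v^TK\mathbf v=-16$. ∎

Since $a_{12}=26$ and $a_{14}=a_{23}=14$ exceed $48/4$, the second-order rule generates the same run from this point.

### C. A Randomized Selection with Factor One Half

In the example, the unselected indices sit exactly midway between $m$ and $M$. This is the worst possible position, because every free index is at distance at least $G/2$ from one of the two extremes. For a free index $t$, define

$$
B(t)=\begin{cases}(t,j^*)&\text{if }g_t\ge (m+M)/2,\\ (i^*,t)&\text{otherwise.}\end{cases} \tag{4}
$$

**WSS A (A random index and its farther extreme)**

1) Fix $\pi\in(0,1]$ and a base rule satisfying WSS 2 with some factor $\sigma_0$.
2) With probability $\pi$, independently of the past, draw $t$ uniformly from $\{1,\dots,l\}$. If $t$ is free, return $B(t)$.
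3) In all other cases, return the pair of the base rule.

Every run of WSS A satisfies WSS 2 with $\sigma=\min(\sigma_0,1/2)$. The base rule may be WSS 1 or the second-order rule. Once $i^*$ and $j^*$ are known, Step 2 costs $O(1)$ operations.

## III. Avoidance of Saddle Points

Call a step *full* if $\theta=(g_i-g_j)/\bar a_{ij}$, and *clipped* otherwise. Since $a_{ij}\theta\le\bar a_{ij}\theta\le g_i-g_j$, every step satisfies

$$
f(\boldsymbol\beta^k)-f(\boldsymbol\beta^{k+1})=\theta(g_i-g_j)-\tfrac12a_{ij}\theta^2\ge\tfrac12\theta(g_i-g_j)\ge\tfrac12a_{\min}\theta^2. \tag{5}
$$

For a full step this gives

$$
f(\boldsymbol\beta^k)-f(\boldsymbol\beta^{k+1})\ge\frac{(g_i-g_j)^2}{2a_{\max}}. \tag{6}
$$

### A. Steering on a Face

In this subsection, $F$ is an index set such that $K$ is not positive semi-definite on $E_F$. The argument uses the most negative direction in the $1$-norm, in place of an eigenvector.

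**Lemma 1** *There are probability vectors $\mathbf p,\mathbf q$ supported in $F$ such that $\mathbf v=\mathbf p-\mathbf q$ and $\mathbf w=-K\mathbf v$ satisfy*

$$
p_i>0\ \Rightarrow\ w_i=\max_{t\in F}w_t,\qquad q_j>0\ \Rightarrow\ w_j=\min_{t\in F}w_t, \tag{7}
$$

*and $\mu\equiv\max_{t\in F}w_t-\min_{t\in F}w_t>0$.*

**Proof:** Minimize $(\mathbf p-\mathbf q)^TK(\mathbf p-\mathbf q)$ over pairs of probability vectors on $F$. Every nonzero element of $E_F$ is a positive multiple of such a difference, so the minimum is negative. The gradients in $\mathbf p$ and $\mathbf q$ are $-2\mathbf w$ and $2\mathbf w$, so (7) is the first-order optimality condition. Finally, $\mu=\mathbf v^T\mathbf w=-\mathbf v^TK\mathbf v>0$. ∎

Let $G_F=\max_{t\in F}g_t-\min_{t\in F}g_t$. When $G_F>0$, an *$F$-step* is a full step on a pair $B(t)$, $t\in F$, where $m,M,i^*,j^*$ are computed over $F$ alone and the bounds are ignored. Its violation is at least $G_F/2$.

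**Lemma 2** *Let $\kappa=\min\{1,\mu/(12a_{\max})\}$. From any point with $G_F=\gamma>0$ there is an infinite sequence of $F$-steps along which $G_F\ge\kappa\gamma$. Each of these steps lowers $f$ by at least $\kappa^2\gamma^2/(8a_{\max})$.*

**Proof:** Let $S=\mathbf v^T\mathbf g=\mathbf p^T\mathbf g-\mathbf q^T\mathbf g$. Then $|S|\le G_F$. A step of length $\theta$ on a pair $(i,j)$ changes $S$ by

$$
-\theta\,\mathbf v^TK(\mathbf e_i-\mathbf e_j)=\theta(w_i-w_j). \tag{8}
$$

We first show that, if $S\ne0$, some $F$-step does not decrease $|S|$. Suppose $S>0$. Then there are $i,j$ with $p_i>0$, $q_j>0$, and $g_i>g_j$.

- If $g_i\ge(m+M)/2$, then $B(i)=(i,j^*)$, and $w_i\ge w_{j^*}$ by (7).
- Otherwise $g_j<(m+M)/2$. Then $B(j)=(i^*,j)$, and $w_{i^*}\ge w_j$ by (7).

In both cases, (8) shows that $S$ does not decrease. For $S<0$, interchange $\mathbf p$ and $\mathbf q$.

It remains to make $|S|$ large at the outset. Take any $i,j$ with $p_i,q_j>0$, so that $w_i-w_j=\mu$. The three pairs $B(i)$, $B(j)$, and $B(i^*)=(i^*,j^*)$ contain a path from $i$ to $j$. On one of them the two entries of $\mathbf w$ therefore differ by at least $\mu/3$. The step on that pair has $\theta\ge\gamma/(2a_{\max})$, so it changes $S$ by at least $\mu\gamma/(6a_{\max})$ in absolute value.

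Hence $|S|\ge\kappa\gamma$ either initially or after this step. From then on we choose steps that do not decrease $|S|$, which keeps $G_F\ge\kappa\gamma$. The decrease of $f$ follows from (6). ∎

### B. Proof of Avoidance

The next lemma bounds the decrease needed to get below a stationary value.

**Lemma 3** *Let $\bar{\boldsymbol\beta}$ be stationary with $F(\bar{\boldsymbol\beta})\ne\emptyset$. There is $\Gamma>0$ such that $f(\boldsymbol\beta)-f(\bar{\boldsymbol\beta})\le\Gamma G(\boldsymbol\beta)^2$ for all feasible $\boldsymbol\beta$ near $\bar{\boldsymbol\beta}$.*

**Proof:** Put $F'=F(\boldsymbol\beta)$ and $\mathbf z=\boldsymbol\beta-\bar{\boldsymbol\beta}$. For small $\mathbf z$ we have $F'\supseteq F(\bar{\boldsymbol\beta})$ and $\mathbf z\in E_{F'}$. Also $G\ge G_{F'}$. There are finitely many possible sets $F'$, so we may fix one.

If $\bar{\mathbf g}$ is not constant on $F'$, then $G_{F'}$ is bounded away from zero near $\bar{\boldsymbol\beta}$, and the claim follows.

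Otherwise $f(\boldsymbol\beta)-f(\bar{\boldsymbol\beta})=\frac12\mathbf z^TK\mathbf z$, and

$$
G_{F'}(\boldsymbol\beta)=\max_{t\in F'}(K\mathbf z)_t-\min_{t\in F'}(K\mathbf z)_t .
$$

This is a seminorm of $\mathbf z\in E_{F'}$. Its null space consists of the $\mathbf z$ with $\mathbf u^TK\mathbf z=0$ for all $\mathbf u\in E_{F'}$. On the quotient by this space, the quadratic form is well defined and the seminorm is a norm. The form is thus bounded by a multiple of the squared norm. ∎

Given a saddle $\bar{\boldsymbol\beta}$, say that the run *survives* from $k$ to $k+N$ if the iterates $\boldsymbol\beta^k,\dots,\boldsymbol\beta^{k+N}$ exist, are not stationary, and have $f\ge f(\bar{\boldsymbol\beta})$. Call the saddle *escapable* if there are an open neighborhood $V$, an integer $N$, and $\rho>0$ with the following property: whenever $\boldsymbol\beta^k\in V$, the conditional probability of surviving from $k$ to $k+N$, given the past, is at most $1-\rho$.

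**Lemma 4** *The probability that the run is infinite and has an escapable saddle as a limit point is zero.*

**Proof:** Fix an escapable $\bar{\boldsymbol\beta}$. Consider successive visits to $V$ that are more than $N$ iterations apart. The probability that $n$ such visits occur and are all survived is at most $(1-\rho)^n$. So the event that $V$ is visited infinitely often while $f\ge f(\bar{\boldsymbol\beta})$ throughout has probability zero.

Group the escapable saddles by their *pattern*, which records whether each variable is free, at its lower bound, or at its upper bound. Two saddles with the same pattern satisfy

$$
f(\boldsymbol\beta')-f(\bar{\boldsymbol\beta})=-\tfrac12\big(\mathbf g(\boldsymbol\beta')+\bar{\mathbf g}\big)^T(\boldsymbol\beta'-\bar{\boldsymbol\beta})=0 .
$$

Each of the finitely many groups is covered by countably many of its neighborhoods $V$. Since $f(\boldsymbol\beta^k)$ decreases, a limit point in a group implies one of the corresponding null events. ∎

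We use the following localization twice. Fix a saddle $\bar{\boldsymbol\beta}$ with free set $F$. Let $W$ be a neighborhood on which Lemma 3 holds, all indices of $F$ are free, and no $t\notin F$ is at the bound opposite to $\bar\beta_t$. By (5), each step of a surviving piece has

$$
\theta^2\le 2\big(f(\boldsymbol\beta^k)-f(\bar{\boldsymbol\beta})\big)/a_{\min}.
$$

Hence, for any $W$ and $N$, we can choose $V$ so that

$$
\text{every surviving piece of }N\text{ steps that starts in }V\text{ stays in }W. \tag{9}
$$

We also write $D=\{t\notin F\mid\beta_t\ne\bar\beta_t\}$. On $W$, the indices in $D$ are free.

**Theorem 2** *Algorithm 1 with WSS A avoids saddles.*

**Proof:** By Lemma 4, it suffices to show that a nondegenerate saddle $\bar{\boldsymbol\beta}$ is escapable. Let $\sigma=\min(\sigma_0,1/2)$. Let $\delta$ be the smallest difference between distinct values of $\bar{\mathbf g}$, or $1$ if $\bar{\mathbf g}$ is constant. Shrink $W$ so that $\|\mathbf g-\bar{\mathbf g}\|_\infty<\sigma\delta/8$ on it.

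Choose an integer $N_1>8a_{\max}\Gamma/\kappa^2$ and set $N=2^l+N_1$. Choose $V$ satisfying (9), on which moreover

$$
f-f(\bar{\boldsymbol\beta})<\sigma^2\delta^2/(8a_{\max}). \tag{10}
$$

Consider a surviving piece of $N$ steps starting in $V$.

*The piece reaches $D=\emptyset$ within $2^l$ steps.* If $D\ne\emptyset$, comparing an index of $D$ with one of $F$ gives $G\ge\delta/2$, by nondegeneracy. The selected pair $(i,j)$ then has violation at least $\sigma\delta/2$. It follows that $\bar g_i>\bar g_j$, and by (6) and (10) the step is clipped.

Suppose that $\beta_i$ reaches $U_i$. The new iterate lies in $W$, so $\bar\beta_i=U_i$. Thus $i$ leaves $D$, and $\bar g_i>b$. If $j$ enters $D$, then $j\notin F$ and $\bar\beta_j=\beta_j>L_j$ before the step. In that case $\bar\beta_j=U_j$ and $b<\bar g_j<\bar g_i$. Therefore

$$
\sum_{t\in D}|\bar g_t-b|
$$

strictly decreases. The case in which $\beta_j$ reaches $L_j$ is symmetric. So no set $D$ is repeated before $D$ becomes empty.

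*From there, a suitable sequence of draws ends survival.* Suppose $D=\emptyset$. An index of $I_{\rm up}\setminus F$ has $\bar g_t\le b-\delta$, and an index of $I_{\rm low}\setminus F$ has $\bar g_t\ge b+\delta$. Consequently $i^*,j^*\in F$ and $G=G_F>0$. Any step on $B(t)$, $t\in F$, that stays in $W$ is then an $F$-step, and it keeps $D$ empty.

Let $\gamma$ be the value of $G$ when $D$ first becomes empty. With conditional probability at least $(\pi/l)^{N_1}$, the next $N_1$ draws are the indices prescribed by Lemma 2. If the piece survived these steps, Lemmas 2 and 3 would give

$$
f-f(\bar{\boldsymbol\beta})\le\Gamma\gamma^2-N_1\frac{\kappa^2\gamma^2}{8a_{\max}}<0
$$

at their end, a contradiction. Hence $\bar{\boldsymbol\beta}$ is escapable with $\rho=(\pi/l)^{N_1}$. ∎

Taking WSS 1 as the base rule and using Theorem 1, we obtain the answer to our question.

**Corollary 1** *There is a rule that satisfies WSS 2 with factor $\sigma$ and avoids saddles if and only if $\sigma\le1/2$.*

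The count of clipped steps above follows an idea of [9] and [1]. The new ingredient is Lemma 2, in which the extremal property (7) makes the factor $1/2$ independent of $l$ and $K$. The vector $\mathbf v$ appears only in the analysis, and WSS A never computes it.

### C. Convergence to a Local Minimum

The following lemma is proved in the Appendix.

**Lemma 5** *Fix $\mathbf y$, $C$, $\tau$, and $\boldsymbol\beta^1$. For Lebesgue-almost every symmetric $K$:*

1) *the quadratic form of $K$ is nonsingular on every $E_F$, and all stationary points are nondegenerate;*
2) *no finite sequence of steps (3) leads from $\boldsymbol\beta^1$ to a saddle.*

**Theorem 3** *Fix $\mathbf y$, $C$, $\tau$, and any starting point, for example zero. For almost every symmetric $K$, Algorithm 1 with WSS A almost surely stops at, or converges to, a strict local minimum of (2).*

**Proof:** Take $K$ as in Lemma 5. Each pattern has at most one stationary point. For an infinite run, all limit points are stationary by [1, Theorem 3], and the step lengths tend to zero by (5). The set of limit points is thus finite and connected, so the run converges.

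By Theorem 2 and part 2) of Lemma 5, the limit or final point is almost surely not a saddle. By part 1), it is nondegenerate and $K$ is positive definite on its space $E_F$. These are the second-order sufficient conditions for a strict local minimum [12, Theorem 12.6]. ∎

## IV. Degenerate Saddle Points

The additional freedom of WSS 3 lets us drop nondegeneracy.

**WSS B (A random admissible pair)**

1) Fix $\pi\in(0,1]$ and a function $h$ as in WSS 3 with $h(x)\le x/4$ and $h(x)/x\to0$ as $x\to0$. An example is $h(x)=\min(x,x^2)/4$.
2) With probability $\pi$, independently of the past, draw $(i,j)$ uniformly from $\{1,\dots,l\}^2$. Return it if WSS 3 allows it.
3) In all other cases, return $(i^*,j^*)$.

**Theorem 4** *For any symmetric $K$ and any starting point, the following holds almost surely under WSS B. If the run is infinite, then every limit point $\bar{\boldsymbol\beta}$ is stationary and $K$ is positive semi-definite on $E_{F(\bar{\boldsymbol\beta})}$.*

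**Proof:** Stationarity is [1, Theorem 3]. We show that every saddle $\bar{\boldsymbol\beta}$, with free set $F$, is escapable.

A step on $(i,j)$ can add only $j$ to $I_{\rm up}$ and only $i$ to $I_{\rm low}$, and $g_i,g_j\in[M,m]$. Since $\theta\le G/a_{\min}$, one step multiplies $G$ by at most

$$
\Lambda=1+4\max_{i,j}|K_{ij}|/a_{\min}.
$$

The quadratic form does not vanish on $E_F$, so by polarization there are $r,s\in F$ with $a_{rs}\ne0$. Put

$$
c=\min\{1/4,\ |a_{rs}|/(16a_{\max})\}.
$$

Take an integer $N_1>8a_{\max}\Gamma\Lambda^2/(c\kappa)^2$, set $N=l+1+N_1$, and choose $V$ by (9). We prescribe at most $N$ admissible pairs that no piece starting in $V$ can survive.

*First stage.* Suppose $G_F<cG$. Then $m-\max_{t\in F}g_t\ge G/4$ or $\min_{t\in F}g_t-M\ge G/4$. By symmetry, assume the former. Both $(i^*,r)$ and $(i^*,s)$ are then admissible. Per unit of step length, their effects on $g_r-g_s$ differ by $a_{rs}$. Prescribe one whose effect is at least $|a_{rs}|/2$ in absolute value.

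- If the step is clipped, $i^*$ leaves $D$ and no index enters. We repeat the procedure if $G_F<cG$ still holds.
- If the step is full, it changes $g_r-g_s$ by at least $|a_{rs}|G/(8a_{\max})\ge2cG$ in absolute value. The new $G_F$ is then at least $c$ times the old $G$, and the stage ends.

After at most $l+1$ steps we therefore have $\gamma\equiv G_F\ge cG/\Lambda>0$.

*Second stage.* Prescribe the first $N_1$ steps of Lemma 2. Each has violation at least $\kappa\gamma/2$, while $G\le\Lambda^{N_1+1}\gamma/c$. The function $G_F$ is continuous and vanishes at $\bar{\boldsymbol\beta}$. If $W$ was chosen small enough, then

$$
h(\Lambda^{N_1+1}\gamma/c)\le\kappa\gamma/2,
$$

so all these pairs are admissible. By Lemma 3, the stage begins with $f-f(\bar{\boldsymbol\beta})\le\Gamma\Lambda^2\gamma^2/c^2$. By the choice of $N_1$, it lowers $f$ by more than this amount.

Thus the saddle is escapable with $\rho=(\pi/l^2)^N$, and Lemma 4 applies. ∎

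## V. Failure on an Open Set of Kernels

Theorem 1 uses a special starting point, so one might expect Theorem 3 to hold for WSS 1 as well. In fact it fails for every rule, randomized or not, whose factor is close enough to one.

Let $C=10$, $\mathbf y=(1,1,-1,-1,-1)^T$, and

$$
K^*=\begin{bmatrix}18&-18&0&39&-39\\-18&18&0&-39&39\\0&0&2&-6&-6\\39&-39&-6&104&-52\\-39&39&-6&-52&104\end{bmatrix}.
$$

All $a_{ij}$ with $i\ne j$ are positive. From zero, WSS 1 selects $(1,3)$ and moves to $\boldsymbol\beta^*=(0.1,0,-0.1,0,0)^T$.

**Theorem 5** *There are $\sigma_1<1$ and neighborhoods of $K^*$ and $\boldsymbol\beta^*$ with the following property. For every symmetric $K$ and feasible starting point in these neighborhoods, every run of WSS 2 with $\sigma\ge\sigma_1$ converges to a nondegenerate saddle. In particular, so does WSS 1 started from zero.*

**Proof:** First take $K=K^*$ and ignore the bounds. Suppose that, up to an additive constant and a positive scale,

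$$
\mathbf g=(s,\,-s,\,-100,\,-90-r,\,-90-r)^T, \tag{11}
$$

with $-2\le r\le10$ and $0\le s\le4$. A *round* consists of full steps on $(1,3)$, $(2,4)$, $(1,5)$, $(2,3)$, $(4,5)$, whose values $a_{ij}$ are $20,200,200,20,312$. The relation $g_2=-g_1$ is preserved, and the exact values after each step are:

$$
\begin{aligned}
(1,3):\quad& g_1=g_3=-90+0.1s,\\
&g_4=-315-r-2.25s,\qquad g_5=75-r+1.65s;\\[3pt]
(2,4):\quad& g_1=-g_4=25.425+0.285r+0.71275s,\\
&g_3=-102.15-0.03r+0.0355s,\\
&g_5=-109.275-1.455r+0.67175s;\\[3pt]
(1,5):\quad& g_1=g_5=-12.9645-0.2109r+0.701065s,\\
&g_3=-106.191-0.0822r+0.03427s,\\
&g_4=-86.7135-1.0767r-0.731405s;\\[3pt]
(2,3):\quad& g_1=-g_3=94.27545+0.05289r+0.0392635s,\\
&g_4=109.893075-0.593085r-1.94470775s,\\
&g_5=-281.064375-0.870375r+2.35556875s;\\[3pt]
(4,5):\quad& g_1=-3.4639125-0.0164325r+1.114332625s,\\
&g_3\text{ unchanged},\qquad g_4=g_5=-85.58565-0.73173r+0.2054305s.
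\end{aligned}
$$

Evaluation at the four corners of the rectangle gives three facts.

1) After each of the first four steps, the next pair consists of the largest and the smallest entry of $\mathbf g$. Each is separated from all other entries by more than $1$.
2) The final vector has the form (11), scaled by a factor in $[0.94,0.95]$, with new parameters $r'\in[-1.7,8]$ and $|s'|\le3.9$.
3) The five step lengths sum to less than $16$. The second exceeds $2$, and the fifth is less than $1.3$.

The matrix $K^*$ is invariant under the simultaneous exchange $1\leftrightarrow2$, $4\leftrightarrow5$. So the same facts hold for the mirrored round when $-4\le s\le0$.

Now perturb $K$. A round still ends with $g_4=g_5$, so the normalization (11) remains available. By compactness there is $\epsilon>0$ such that, for $K$ near $K^*$ and $(r,s)\in[-2,10]\times[-\epsilon,4]$, facts 1) and 3) persist, and the round ends with

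$$
r'\in[-2,9],\qquad |s'|\le4,\qquad\text{scale factor in }(0,0.96]. \tag{12}
$$

The same holds for the mirrored round.

Choose $\sigma_1$ close to one. In a state satisfying (12), the only admissible pairs are then $(1,3)$, which requires $s'\ge-\epsilon$, and $(2,3)$, which requires $s'\le\epsilon$. By fact 1), the rest of the corresponding round is forced.

The point $\boldsymbol\beta^*$ lies one step into a round with $(r,s)=(10,0)$ and scale $1/50$. By continuity, nearby data complete that round and reach (12). Every run therefore consists of infinitely many rounds.

It remains to check the bounds. The total step length is at most $(16/50)/(1-0.96)=8$, so no $\alpha_t$ reaches $C$. Only the fifth step of a round decreases a component of $\boldsymbol\alpha$, and by fact 3) it removes less than the second step added. Thus all the pairs above belong to $I_{\rm up}\times I_{\rm low}$, all steps are full, and every $\alpha_t$ increases over each round.

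The run converges to a point where all variables are free and $\mathbf g$ is constant. For $\mathbf v=(2,-2,0,-1,1)^T$ we have $\mathbf v^TK^*\mathbf v=-24$, so this point is a saddle for all nearby $K$. ∎

Each round expands the parameter $s$, but the greedy choice between the two mirrored rounds pushes it back. This is the mechanism by which quantized feedback confines an unstable linear system [4]. Attraction to a saddle from an open set is also known for projected gradient descent [13], where it is caused by an active constraint. In Theorem 5 no bound is active at the limit.

## VI. Discussion and Conclusions

The factor $\sigma$ does not affect whether limit points are stationary. It does decide whether a selection rule can always keep infinite runs away from nondegenerate saddles, and the threshold is $1/2$.

### A. Other Formulations

The proofs of Theorems 2 and 4 use neither the particular linear term nor the values of the bounds and of $\mathbf e^T\boldsymbol\beta$. Both theorems therefore hold for the general problem of [1, Section VI-A], which includes support vector regression and one-class SVM.

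The single equality constraint matters, because it lets any free index be paired with an extreme one. With bounds alone, a decoupled variable sitting at its maximizer never violates optimality, so no rule restricted to violating variables can move it.

### B. Open Questions

The threshold in Corollary 1 concerns all kernels and starting points. If only almost every kernel is required, Theorems 3 and 5 place the corresponding threshold in $[1/2,1)$, and we have not determined it. We also do not know whether a constant factor suffices for degenerate saddles.

Finally, the guarantees are asymptotic. Our lower bound on the escape probability is exponentially small in $N_1$, so a run with a fixed stopping tolerance may still end near a saddle. It would be useful to have an equally cheap rule with $\sigma=1/2$ and a polynomial expected escape time.

## Appendix

### A. Proof of Lemma 5

**Part 1).** Singularity on $E_F$ is a polynomial equation that fails for the identity matrix, so it holds only on a null set. Exclude this set.

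Fix a pattern with free set $F\ne\emptyset$, and an index $t\notin F$. Suppose that a stationary point $\boldsymbol\beta$ has this pattern. Let $s=t$ if $\beta_t\ne0$, and otherwise take $s\in F$. In both cases $\beta_s\ne0$. Varying the entry $K_{ts}=K_{st}$ leaves unchanged the unique critical point of $f$ on the affine hull of the face, together with the value $b$. It changes $g_t$ at the rate $-\beta_s$. So $g_t=b$ for at most one value of this entry, and Fubini's theorem gives a null set.

If $F=\emptyset$, there are finitely many candidate points. The point zero is not stationary. At any other point, each $g_i-g_j$ with $i\ne j$ is a non-constant affine function of $K$. Hence $m\ne M$ for almost every $K$.

**Part 2).** Fix a finite list of pairs. For each step, specify which of

$$
(g_i-g_j)/a_{ij},\qquad (g_i-g_j)/\tau,\qquad U_i-\beta_i,\qquad \beta_j-L_j
$$

is used as $\theta$. Also fix a final pattern, with free set $F$ and $|F|\ge2$. There are countably many such choices. Let $P$ be the set of pairs for which the first formula is used. The formulas define an end point $\boldsymbol\beta(K)$ that is a polynomial in $K$ and in $1/a_{ij}$, $(i,j)\in P$.

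Suppose that, for a set of $K$ of positive measure, these formulas describe an actual run ending at a saddle with the given pattern. Then the following rational identities hold for every $K$ with $a_{ij}\ne0$ on $P$:

$$
\boldsymbol\beta(K)\text{ has the prescribed values outside }F,\qquad \mathbf g(\boldsymbol\beta(K))\text{ is constant on }F. \tag{13}
$$

If $F=\{i,j\}$, the saddle requires $a_{ij}<0$, so neither $(i,j)$ nor $(j,i)$ is in $P$.

Choose $\mathbf u\in E_F$ with support exactly $F$, and $\mathbf c$ vanishing on $F$, so that $\mathbf u^T\mathbf y\ne\mathbf c^T\boldsymbol\beta$ for the prescribed values. If $\mathbf y$ is not constant on $F$, take $\mathbf c=\mathbf 0$ and a generic $\mathbf u$. Otherwise the free variables all have one sign, so some prescribed $\beta_t$ is nonzero, and we take $\mathbf c=\mathbf e_t$.

Let $\Pi$ be the orthogonal projector onto $\mathbf u^\perp$, and set

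$$
K=\frac{\mathbf c\mathbf u^T+\mathbf u\mathbf c^T}{\|\mathbf u\|^2}+\lambda\Pi .
$$

For large $\lambda$ we have $a_{ij}>0$ unless $\mathbf e_i-\mathbf e_j$ is parallel to $\mathbf u$, which requires $F=\{i,j\}$. Thus (13) applies to this matrix and gives $\mathbf u^T\mathbf g=0$. But $K\mathbf u=\mathbf c$, so $\mathbf u^T\mathbf g=\mathbf u^T\mathbf y-\mathbf c^T\boldsymbol\beta(K)\ne0$, a contradiction. ∎
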